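# Entropy obstructs stepsize acceleration on Wasserstein space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Silver stepsizes accelerate Wasserstein gradient descent for potential energies, and they accelerate proximal gradient descent in Euclidean space. We ask whether stepsizes can accelerate the Wasserstein forward–backward scheme for potential energy plus entropy, that is, for the KL divergence. They cannot. For every large condition number $\kappa$ and every dimension $d\ge3$, we construct one target on which every stepsize sequence needs $\Omega(\kappa)$ iterations, even if it is chosen with full knowledge of the target. In high dimension it needs $\Omega(\kappa\log(d/\varepsilon))$ iterations, which is the cost of a constant stepsize. The same holds for Gaussian variational inference. Two positive results locate the obstruction. Long steps do help while the normalized error is much larger than $d$, and a fixed base point restores the silver rate at every accuracy.

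## 1 Introduction

We study the problem
$$\min_\mu\ \mathcal F(\mu):=\int V\,d\mu+\mathcal H(\mu),\qquad \mathcal H(\mu):=\int\mu\log\mu,\tag{1.1}$$
where $V:\mathbb R^d\to\mathbb R$ is $\alpha$-strongly convex and $L$-smooth. Up to a constant, $\mathcal F$ is the KL divergence from the measure proportional to $e^{-V}$. A standard method for (1.1) is the forward–backward (FB) scheme [Wib18, SKL20],
$$\mu_{n+1}=J_{h_n}\big((\mathrm{id}-h_n\nabla V)_\#\mu_n\big),\qquad J_h(\nu):=\operatorname*{argmin}_\mu\ \mathcal H(\mu)+\frac{W_2^2(\mu,\nu)}{2h}.\tag{1.2}$$
With a constant stepsize it takes $O(\kappa\log(1/\varepsilon))$ iterations, where $\kappa=L/\alpha$. So does its Gaussian version [DBCS23]. Versions accelerated by momentum were developed recently [NNP+26, UFF+26].

In Euclidean space one can also accelerate by changing only the stepsizes. The silver schedule [AP24] replaces $\kappa$ by about $\kappa^{0.786}$, which is optimal among predetermined schedules [YL26, JH26]. Bok and Altschuler [BA24] showed that this gain survives a nonsmooth convex term handled by a proximal step.

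Park, Roy, Siegel and Bhattacharya [PRSB25] carried the silver rate to manifolds by working in the tangent space at a fixed base point, a method they call VTRGD. On Wasserstein space the base point cancels from their update, so ordinary Wasserstein gradient descent accelerates for $\int V\,d\mu$. That functional is minimized by a point mass, however, and the entropy in (1.1) lies outside their smoothness hypothesis. They list proximal variants as open.

Together, [BA24] and [PRSB25] suggest that silver steps should accelerate (1.2). We ask a more basic question, which to our knowledge has not been posed.

> Once entropy is present, does any sequence of stepsizes accelerate the scheme, even one tailored to the target?

**Main contribution.** The answer is no, and we identify the reason.

1. We construct a single target on which no stepsize sequence improves on the constant-stepsize complexity by more than a constant factor (Theorem 4.1). In the Euclidean lower bounds of [YL26, JH26], the hard function depends on the schedule. Ours is fixed first, so the bound covers adaptive rules, random rules and line searches.
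2. We show that the obstruction begins when $\alpha W_2^2$ to the target is of order $d$. Above this level, silver steps do accelerate (1.2) (Theorem 4.3).
3. We deduce that the base point of VTRGD, which is invisible for potential energies, determines the complexity of (1.1) (Section 5). For Gaussians on our instance, deleting one absolute value from the update changes $\kappa$ into $\kappa^{0.786}$.

## 2 Background

**Wasserstein space.** Let $\mathcal P_2$ be the space of probability measures on $\mathbb R^d$ with finite second moment, with the metric $W_2$. We set $\mathcal H=+\infty$ on measures without a density, and write $\mathcal H(Z)$ for $\mathcal H$ of the law of $Z$. A *Brenier map* is an optimal transport map from a measure with a density. Equivalently, it is a square-integrable gradient of a convex function. The *convex order* $\nu\preceq\mu$ means that $\int\phi\,d\nu\le\int\phi\,d\mu$ for all convex $\phi$. It forces equal means.

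**Two settings.** In the *full setting* we minimize (1.1) over $\mathcal P_2$ and run (1.2). In the *Gaussian setting* we minimize over Gaussians and run the scheme of [DBCS23]. Let
$$j_h(\sigma):=\tfrac12\big(\sigma+\sqrt{\sigma^2+4h}\big),$$
an increasing function on $\mathbb R$, which acts on symmetric matrices through their eigenvalues. For $\mu_n=N(m_n,\Sigma_n)$ and $B_n=I-h_n\mathbb E_{\mu_n}\nabla^2V$, the Gaussian scheme is
$$m_{n+1}=m_n-h_n\mathbb E_{\mu_n}\nabla V,\qquad \Sigma_{n+1}^{1/2}=j_{h_n}\big((B_n\Sigma_nB_n)^{1/2}\big).\tag{2.1}$$
In either setting $\pi$ denotes the minimizer, and the normalized error is
$$\operatorname{err}(\mu):=\alpha W_2^2(\mu,\pi).$$
For a constant stepsize $h<1/L$, both schemes satisfy [SKL20, DBCS23]
$$\operatorname{err}(\mu_n)\le e^{-\alpha hn}\operatorname{err}(\mu_0),\qquad \mathcal F(\mu_n)-\mathcal F(\pi)\le\frac{W_2^2(\mu_0,\pi)}{2hn}.\tag{2.2}$$

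**Silver stepsize in Euclidean space.** Put $\rho=1+\sqrt2$ and $q=\log_\rho2\approx0.786$. The silver schedules are
$$\eta^{(1)}=[\sqrt2],\qquad \eta^{(k+1)}=[\eta^{(k)},\,1+\rho^{k-1},\,\eta^{(k)}].$$
The list $\eta^{(k)}$ has $2^k-1$ entries. Each is larger than $1$, and their sum is $\rho^k-1$.

## 3 Dynamic stepsize FB: Assumptions and Preliminaries

**Assumption 3.1.** The function $V$ is $\alpha$-strongly convex, has $L$-Lipschitz gradient, and is minimized at $z_*$. The stepsizes $h_n$ are arbitrary positive numbers.

**Remark 3.2.** A long step can move the target. If $V(z)=z^2/2$ and $h>1$, one step sends $\pi=N(0,1)$ to $N(0,h^2)$. This alone does not prevent acceleration, since one further step of size $1$ returns exactly to $\pi$. A lower bound needs an error that is expensive to repair.

We use two properties of FB that hold for every stepsize. A variational definition of the score lets us prove them without regularity assumptions on densities.

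**Definition 3.3.** A measure $\mu\in\mathcal P_2$ with finite entropy has *score* $s\in L^2(\mu)$ if, for some constant $C$,
$$\mathcal H(Z')\ge\mathcal H(Z)+\mathbb E\langle s(Z),Z'-Z\rangle-C\,\mathbb E|Z'-Z|^2\tag{3.1}$$
for all square-integrable pairs $(Z,Z')$ with $Z\sim\mu$. Its *Fisher information* is $\mathcal I(\mu)=\int|s|^2d\mu$.

The first property is that the backward step only spreads mass.

**Proposition 3.4.** Let $\nu\in\mathcal P_2$, $h>0$ and $\mu=J_h(\nu)$. Then:

1. $\nu\preceq\mu$;
2. the second moment of $\mu$ exceeds that of $\nu$ by at most $2hd$;
3. $\mu$ has a score, and $\mathcal I(\mu)\le d/h$.

The second is that no choice of stepsizes can concentrate the iterates.

**Proposition 3.5.** In the full setting, suppose $\mu_0$ has a score and $\mathcal I(\mu_0)\le2Ld$. Then $\mathcal I(\mu_n)\le2Ld$ for all $n$.

Both proofs are in Appendix B.1. Proposition 3.5 is an analogue of the covariance lower bound that [DBCS23] proves for Gaussians and short steps.

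## 4 Main Results

We initialize at the mode, $\mu_0=N(z_*,I/L)$, so the Euclidean problem of minimizing $V$ has already been solved. By (A5) below, $\operatorname{err}(\mu_0)\le2d$.

**Theorem 4.1.** There are absolute constants $c,C,\kappa_0>0$ with the following property. For every $d\ge3$ and $\kappa\ge\kappa_0$, there is a potential $V$ satisfying Assumption 3.1 with $L/\alpha=\kappa$ such that, in both settings and for **every** sequence of positive stepsizes, the iterates from $\mu_0=N(z_*,I/L)$ satisfy
$$\operatorname{err}(\mu_n)\ge c\,d\,e^{-Cn/\kappa}\qquad\text{for all }n\le c\,\kappa\,\big(1+(d-\log\kappa)_+\big).$$

Thus a small constant error costs $\Omega(\kappa)$ iterations already in dimension three. If $d\ge2\log\kappa$ and $e^{-d}\le\varepsilon\le cd/2$, then the best possible stepsizes for this target need
$$\Theta\big(\kappa\log(d/\varepsilon)\big)$$
iterations to reach error $\varepsilon$. The matching upper bound is (2.2).

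**The hard target.** Write $z=(x,y,w)\in\mathbb R^p\times\mathbb R\times\mathbb R^{p'}$ with $p=\lfloor d/2\rfloor$. We take $L=2$, $\alpha=2/\kappa$ and
$$V=\tfrac12|x|^2+\tfrac\alpha2y^2+\tfrac12\operatorname{dist}^2\big((x,y),K\big)+2\alpha|w|^2,\qquad K=\{|x|\le\theta(y+Y)\}.\tag{4.1}$$
Here $\theta\asymp\sqrt\alpha$ and $Y\asymp\sqrt{d/\alpha}$. The thin cone $K$ contains almost all of the target's mass in $(x,y)$.

The idea is as follows. The variance of $w$ converges only if the stepsizes have a large sum, so acceleration needs long steps. Entropy keeps $x$ spread out, so a long step throws $x$ far outside the cone. By Proposition 3.4 the backward step cannot bring it back. Forward steps can, but the slanted wall of the cone then pushes $y$ upward. The resulting error in $y$ can only be removed by short steps. Appendix B.2 gives the proof.

The sublinear rate in (2.2) is optimal in the same sense.

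**Corollary 4.2.** There is an absolute $c'>0$ such that, for each $n\ge1$ and $d\ge3$, there is a convex $L$-smooth $V$ for which every stepsize sequence gives, in both settings,
$$\mathcal F(\mu_n)-\mathcal F(\pi)\ge c'\,\frac{LW_2^2(\mu_0,\pi)}{n}>0.$$

*Proof.* Apply Theorem 4.1 with $\kappa=\max\{\kappa_0,n/c\}$. By (A5), the gap is at least $\frac12\operatorname{err}(\mu_n)\ge\frac12cd\,e^{-Cc}$. On the other hand $LW_2^2(\mu_0,\pi)\le2\kappa d$. ∎

**Far from the target.** The error level $d$ in Theorem 4.1 has the right order.

**Theorem 4.3.** Let $E_0\ge\varepsilon\ge1600d$. There is a list of
$$O\Big(\kappa^{q}\log\frac{2E_0}{\varepsilon}+\kappa\Big(\frac d\varepsilon\Big)^{(1-q)/3}\Big)$$
stepsizes that, in both settings and for every $V$ in Assumption 3.1, takes any $\mu_0$ with $\operatorname{err}(\mu_0)\le E_0$ to error at most $\varepsilon$. The list is a concatenation of silver schedules divided by $2L$. It depends only on $L,\alpha,d,E_0$ and $\varepsilon$.

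The proof is in Appendix B.3. Continuing with constant steps reaches any error $\varepsilon\le d$ in
$$O\big(\kappa^q\log(2+E_0/d)+\kappa\log(2d/\varepsilon)\big)$$
iterations. Long steps therefore reduce the cost of a distant start, while Theorem 4.1 shows that, in its range, they cannot reduce the second term.

## 5 Applications

### 5.1 The base point on the 2-Wasserstein space

Fix a base measure $b$ of finite entropy, and represent $\mu_n$ by its Brenier map $T_n$ from $b$. The VTRGD step of [PRSB25] for the potential energy is $T_n-h_n\nabla V\circ T_n$. Treating the entropy at the same base gives
$$T_{n+1}=\operatorname*{argmin}_{T\text{ Brenier}}\ \mathcal H(T_\#b)+\frac1{2h_n}\big\|T-(T_n-h_n\nabla V\circ T_n)\big\|_{L^2(b)}^2.\tag{5.1}$$
If the norm is replaced by the $W_2$ distance between the two push-forwards, then $b$ cancels and we recover (1.2).

**Proposition 5.1.** Let $b=\mu_0$ have finite entropy. With restarted silver stepsizes, (5.1) reaches error $\varepsilon$ in $O\big(\kappa^q\log(2+\operatorname{err}(\mu_0)/\varepsilon)\big)$ iterations.

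This follows directly from [BA24] (Appendix B.4), and optimizing over maps from a fixed base is an established idea; see for example [JCP24]. What is new is the separation given by Theorem 4.1: once the base point is removed, no stepsizes recover this rate.

### 5.2 Gaussian variational inference

Write $\mu_n=N(m_n,S_n^2)$ with $S_n\succ0$, and let $H_n=\mathbb E_{\mu_n}\nabla^2V$. The Gaussian form of (5.1) with an isotropic base updates the mean as in (2.1) and sets
$$S_{n+1}=j_{h_n}\big(S_n-\tfrac{h_n}2(H_nS_n+S_nH_n)\big).\tag{5.2}$$
This is a symmetric-factor version of the proximal method of [Dom20]. Proposition 5.1 holds for it when $S_0$ is a multiple of $I$.

On the target (4.1) all these matrices are diagonal. The updates (2.1) and (5.2) become, respectively,
$$S_{n+1}=j_{h_n}\big(|I-h_nH_n|\,S_n\big)\qquad\text{and}\qquad S_{n+1}=j_{h_n}\big((I-h_nH_n)\,S_n\big).$$
They agree whenever $h_n\le1/L$. Yet the first needs $\Omega(\kappa)$ iterations for every stepsize sequence, while the second needs only $O(\kappa^q\log(2+d/\varepsilon))$.

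## 6 Conclusion

Stepsize acceleration works for Euclidean composite problems and for Wasserstein potential energies, but it fails for the forward–backward scheme that combines them. Once the normalized error is below order $d$, constant steps are optimal up to a constant factor, within the range of Theorem 4.1.

Several questions remain. (1) In fixed dimension we prove $\Omega(\kappa)$ but not the additional factor $\log(1/\varepsilon)$, and our absolute constants are very poor. (2) We do not know the best exponent of $d/\varepsilon$ in Theorem 4.3. (3) Our lower bound does not cover unequal forward and backward stepsizes, or explicit gradient steps on the whole of $\mathcal F$.

## A Preliminaries

We use the following known facts.

**(A1)** [AGS08, Proposition 9.3.9] If $\nu$ has finite entropy and $T_0,T_1$ are Brenier maps from $\nu$, then $t\mapsto\mathcal H\big(((1-t)T_0+tT_1)_\#\nu\big)$ is convex on $[0,1]$.

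**(A2)** [AGS08, Theorem 4.1.2 and Lemma 9.2.7] The map $J_h$ is single-valued and $W_2$-continuous on $\mathcal P_2$. Also, $\mathcal H$ is $W_2$-lower semicontinuous.

**(A3)** If $S$ is bi-Lipschitz and $Z$ has finite entropy, then $\mathcal H(S(Z))=\mathcal H(Z)-\mathbb E\log|\det\nabla S(Z)|$.

**(A4)** We have $J_h(N(m,\Sigma))=N(m,j_h(\Sigma^{1/2})^2)$ [Wib18]. This extends to singular $\Sigma$ by (A2). Replacing a measure by the product of its marginals increases neither $\mathcal H$ nor the distance to a product measure. Hence $J_h$ acts factor by factor on products, and $\pi$ is a product when $V$ is separable.

**(A5)** In both settings $\pi$ is unique, and
$$\mathcal F(\mu)-\mathcal F(\pi)\ge\tfrac12\operatorname{err}(\mu),\qquad \alpha\,\mathbb E_\pi|Z-z_*|^2\le\mathbb E_\pi\langle\nabla V(Z),Z-z_*\rangle=d.$$
The first inequality is strong geodesic convexity. The identity is integration by parts. In the Gaussian setting it uses the optimality conditions $\mathbb E_\pi\nabla V=0$ and $\mathbb E_\pi\nabla^2V=\Sigma^{-1}$ [LCB+22].

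**(A6)** [Str65] If $\nu\preceq\mu$, then there is a coupling $(R,Z)$ of $\nu$ and $\mu$ with $\mathbb E[Z\mid R]=R$.

**(A7)** [THG17] Finitely many triples $(z_i,g_i,f_i)$ are the points, gradients and values of a convex $1$-smooth function if and only if
$$f_i-f_j-\langle g_j,z_i-z_j\rangle\ge\tfrac12|g_i-g_j|^2\quad\text{for all }i,j.$$

**(A8)** Run gradient descent with stepsizes $\eta^{(k)}$ on a convex $1$-smooth function that has a minimizer. With $n=2^k-1$ and $A=\rho^k-1$, the values and gradients satisfy
$$\sum_{i<n}\eta_i(f_i-f_n)-\frac12\sum_{i<n}\eta_i(\eta_i-1)|g_i|^2\ge\frac{A(A+1)}2|g_n|^2.$$
This says that $\eta^{(k)}$ is primitive [ZJ24, Definition 2.7 and Theorem 3.1], after expanding the squared distance there. See also [GSW24].

**(A9)** [BA24] Let $f$ be convex and $L$-smooth, let $g$ be proper, closed and convex, and let $x_*$ minimize $f+g$ on a Euclidean space. After $n=2^k-1$ steps, proximal gradient descent with stepsizes $\eta^{(k)}/L$ has objective gap $O(L|x_0-x_*|^2n^{-1/q})$, with an absolute constant.

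## B Deferred proofs

### B.1 Deferred proofs for Section 3

Definition 3.3 has two immediate consequences. First, take $Z'=Z+t\xi(Z)$ for a Lipschitz field $\xi$, apply (A3), and let $t\to0$ from both sides. This gives
$$\mathbb E\langle s(Z),\xi(Z)\rangle=-\mathbb E\operatorname{div}\xi(Z).\tag{B.1}$$
Second, suppose $t\mapsto\mathcal H(Z+t(Z'-Z))$ is convex on $[0,1]$. Applying (3.1) along this segment and letting $t\downarrow0$ gives
$$\mathcal H(Z')\ge\mathcal H(Z)+\mathbb E\langle s(Z),Z'-Z\rangle.\tag{B.2}$$

*Proof of Proposition 3.4.* The measure $\mu$ has finite entropy, so it has a density. Let $T$ be its Brenier map to $\nu$, let $Z\sim\mu$, and put $R=T(Z)$. By minimality, every $Z'$ satisfies
$$\mathcal H(Z')+\tfrac1{2h}\mathbb E|Z'-R|^2\ge\mathcal H(Z)+\tfrac1{2h}\mathbb E|Z-R|^2.\tag{B.3}$$
Expanding the square shows that $s=(T-\mathrm{id})/h$ is a score. By (B.1), $\mathbb E\langle s(Z),Z\rangle=-d$. Hence
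$$\mathbb E|Z|^2-\mathbb E|R|^2=2hd-h^2\mathcal I(\mu),\qquad \mathbb E\langle R,Z-R\rangle=hd-h^2\mathcal I(\mu).\tag{B.4}$$
The first identity proves claim 2.

Assume for now that $\nu$ has finite entropy. Then $Z$ is the image of $R$ under a Brenier map. Let $\phi$ be smooth, with Hessian between two positive multiples of $I$, and put $W=\nabla\phi(R)$. By (A3), $W$ has finite entropy. For $t>0$ and $0<\epsilon<1$, (A1) with base $\nu$ gives
$$\mathcal H(Z+tW)\le(1-\epsilon)\,\mathcal H\Big(\frac Z{1-\epsilon}\Big)+\epsilon\,\mathcal H\Big(\frac{tW}\epsilon\Big).$$
By (A3), the right side tends to $\mathcal H(Z)$ as $\epsilon\downarrow0$. Now insert $Z'=Z+tW$ in (B.3) and let $t\downarrow0$. We obtain
$$0\le\mathbb E\langle\nabla\phi(R),Z-R\rangle\le\mathbb E\phi(Z)-\mathbb E\phi(R).$$
For $\phi=|\cdot|^2/2$, the first inequality and (B.4) give $W_2^2(\mu,\nu)=h^2\mathcal I(\mu)\le hd$.

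For general $\nu$, apply this to $\nu*N(0,\epsilon I)$ and let $\epsilon\downarrow0$. By (A2), both $\int\phi\,d\nu\le\int\phi\,d\mu$ and $W_2^2(\mu,\nu)\le hd$ pass to the limit. The latter is claim 3. The former extends to Lipschitz convex $\phi$ by mollifying and adding a vanishing quadratic, and then to all convex $\phi$ by monotone convergence. This is claim 1. ∎

*Proof of Proposition 3.5.* Consider one step of size $h$ from $\mu$ to $\mu^+$. Denote the scores by $s,s^+$ and the Fisher informations by $\mathcal I,\mathcal I^+$, and assume $\mathcal I\le2Ld$. If $h\ge1/(2L)$, Proposition 3.4 gives $\mathcal I^+\le2Ld$.

Otherwise $\mathrm{id}-h\nabla V$ is bi-Lipschitz, and both it and its inverse are gradients of convex functions. Let $Z\sim\mu$ and $R=Z-h\nabla V(Z)$, and let $Z^+\sim\mu^+$ be the Brenier image of $R$. Then $R=Z^++hs^+(Z^+)$. Write $\tau=\mathbb E\operatorname{tr}\nabla^2V(Z)$.

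By (A3) and the bound $-\log(1-u)\le u+u^2$ on $[0,\frac12]$,
$$\mathcal H(R)\le\mathcal H(Z)+h\tau+h^2L^2d.$$
Both $Z$ and $Z^+$ are Brenier images of $R$, so (A1) allows us to use (B.2). With (B.1) and Cauchy–Schwarz,
$$\mathcal H(Z^+)\ge\mathcal H(Z)-h\,\mathbb E\langle s(Z),\nabla V(Z)+s^+(Z^+)\rangle\ge\mathcal H(Z)+h\tau-h\sqrt{\mathcal I\mathcal I^+}.$$
For $t>0$, the vector $tR$ is a Brenier image of $Z^+$. So (B.2) also gives
$$\mathcal H(R)-d\log t\ge\mathcal H(Z^+)+d-t(d-h\mathcal I^+).$$
Optimizing over $t$ yields
$$\mathcal H(R)-\mathcal H(Z^+)\ge-d\log\Big(1-\frac{h\mathcal I^+}d\Big)\ge h\mathcal I^++\frac{(h\mathcal I^+)^2}{2d}.$$
Combining the three estimates,
$$\mathcal I^++\frac{h(\mathcal I^+)^2}{2d}\le\sqrt{\mathcal I\mathcal I^+}+hL^2d.$$
This is impossible if $\mathcal I^+>2Ld\ge\mathcal I$. Induction completes the proof. ∎

### B.2 Proof of Theorem 4.1

In (4.1) we have $p\ge d/3$ and $p'=d-p-1\ge d/4$. Set
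$$\underline a=\frac{\sqrt p}{11},\qquad Y=16\sqrt{\frac p\alpha},\qquad\theta=\frac{272\,\alpha Y}{\underline a},\qquad\ell=4\theta Y,\qquad\bar h=2+\frac{2\ell}{\underline a}.$$
The quantities $\theta/\sqrt\alpha$, $\ell/\sqrt p$ and $\bar h$ are absolute constants larger than $1$. Choose $\kappa_0$ so large that $\theta\le1$ and $\alpha\bar h\le1/8$.

Half the squared distance to a closed convex set is convex and $1$-smooth. So $V$ satisfies Assumption 3.1 with $L=2$, and $z_*=0$ because $0\in K$. By (A4), the iterates and the target are products of an $(x,y)$-factor and a $w$-factor, and the two factors evolve separately.

We track two moments, $a=\mathbb E|x|$ and $M=\mathbb Ey$. Primes denote values after one step of size $h$, and we write $t=\alpha h$.

**Lemma B.1.** In both settings, every step satisfies
$$a\ge\underline a,\qquad a'\ge\max\{1-2h,\ h-1\}\,a,\qquad M'=(1-t)M+h\bar U,$$
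where
$$\bar U\ge\max\Big\{0,\ -(M+Y),\ \tfrac\theta2\big(a-\theta(M+Y)\big)\Big\}.\tag{B.5}$$

*Proof.* **The mean of $y$.** Let $(\hat x,\hat y)$ be the projection of $(x,y)$ onto $K$, and put $U=\hat y-y$. Then $\partial_yV=\alpha y-U$. The backward step preserves means, so the formula for $M'$ holds with $\bar U=\mathbb EU$.

For $|e|\le1$, the point $(\hat x+\theta e,\hat y+1)$ lies in $K$. The projection inequality therefore gives $U\ge\theta|x-\hat x|\ge0$. Since $\hat y\ge-Y$, we also have $U\ge-(y+Y)$. Finally,
$$|x|\le\theta(\hat y+Y)+U/\theta\le\theta(y+Y)+2U/\theta.$$
Taking expectations proves (B.5).

**The bound on $a'$.** By symmetry $\nabla_xV$ vanishes at $x=0$, and $I\preceq\nabla_{xx}^2V\preceq2I$. Hence $|x|\le|\nabla_xV|\le2|x|$, and
$$|x-h\nabla_xV|\ge\max\{1-2h,h-1\}\,|x|.$$
In the full setting, the backward step cannot decrease $\mathbb E|x|$, by Proposition 3.4.

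In the Gaussian setting, the iterates are invariant under orthogonal maps of $x$. So $x\sim N(0,\sigma^2I)$ is independent of $y$, and (2.1) reads $\sigma'=j_h(|1-hk|\sigma)$ for some $k\in[1,2]$. The bound follows from $j_h(\sigma)\ge\sigma$.

**The bound $a\ge\underline a$.** We first show that the $x$-component of the score has second moment at most $8p$.

In the full setting, the initial $(x,y)$-factor $N(0,I/2)$ has score $-2(x,y)$ in the sense of (3.1), by nonnegativity of the KL divergence from it. Its Fisher information is $2(p+1)$. Proposition 3.5 then bounds the Fisher information of this factor by $4(p+1)\le8p$ at all times.

In the Gaussian setting, $\sigma\ge1/\sqrt2$ implies $\sigma'\ge j_h\big((1-2h)/\sqrt2\big)=1/\sqrt2$. So the second moment in question is $p/\sigma^2\le2p$.

Now apply (B.1) to the field $\xi=(x/\sqrt{p+|x|^2},\,0)$, and let $Q=\mathbb E|\xi|^2$. Direct differentiation gives $\operatorname{div}\xi\ge\sqrt p\,(1-|\xi|^2)^{3/2}$. By Jensen and Cauchy–Schwarz,
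$$\sqrt p\,(1-Q)^{3/2}\le\sqrt{8pQ}.$$
Thus $1-3Q\le8Q$, so $Q\ge1/11$. Since $|x|\ge\sqrt p\,|\xi|^2$, we conclude that $a\ge\sqrt p/11$. ∎

The next quantity records the error caused by long steps:
$$\Psi:=\min\{Y,\ M+r\},\qquad r:=\tfrac\theta8(a-\ell)_+.$$

**Lemma B.2.** If $t\le1$, then $\Psi'\ge(1-t)\Psi$. If in addition $h>\bar h$, then
$$\Psi'\ge\min\big\{Y,\ \max\{\Psi,-Y\}+16tY\big\}.$$

*Proof.* Since $Y\ge(1-t)\Psi$, the first claim reduces to $M'+r'\ge(1-t)\Psi$. If $M>Y$, then already $M'\ge(1-t)Y=(1-t)\Psi$.

Suppose $M\le Y$. If $a\le\ell$, then $r=0$. If $a>\ell$, then $\theta(M+Y)\le\ell/2$, so (B.5) gives $\bar U\ge\theta a/4$. Using $a'\ge(1-2h)a$, we obtain in both cases
$$h\bar U\ge r-r'\qquad\text{and}\qquad\bar U\ge r.\tag{B.6}$$
The first inequality gives $M'+r'\ge(1-t)M+r\ge(1-t)\Psi$. This proves the first claim.

Now let $h>\bar h$. Then $a'-\ell\ge(h-1)\underline a-\ell\ge h\underline a/2$, so
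$$r'\ge\theta h\underline a/16=17tY.$$
It remains to show $M'\ge\max\{\Psi,-Y\}-tY$.

First, $M'\ge(1-t)\Psi\ge\Psi-tY$. For $M>Y$ this was shown above. For $M\le Y$ it follows from $h\ge1$ and the second inequality in (B.6).

Second, $M'\ge-Y$. This is clear if $M\ge-Y$. If $M<-Y$, then $M'\ge M+\bar U\ge-Y$ by (B.5). ∎

In both settings the $w$-factor is $N(0,v^2I/(4\alpha))$ for some $v>0$. The target has $v=1$, and initially $v^2=2\alpha\le1/2$.

**Lemma B.3.** If $t>1$, then $v'^2>4$. If $t\le1/8$, then $|v'^2-1|\ge e^{-16t}|v^2-1|$.

*Proof.* Put $u=4t$. Then $v'=j_u(|1-u|v)\ge\sqrt u$, which gives the first claim. Squaring the identity $v'-u/v'=|1-u|v$ gives
$$(v'^2-1)(1-u^2/v'^2)=(1-u)^2(v^2-1).$$
For $u\le1/2$, the second factor on the left lies in $(0,1]$, and $(1-u)^2\ge e^{-4u}$. ∎

Let $\pi_1$ be the $(x,y)$-factor of the target, and let $\gamma=N(0,I_p)\otimes N(0,1/\alpha)$. Put $\Lambda=(d-\log\kappa)_+$.

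**Lemma B.4.** In both settings, $\sqrt\alpha\,W_2(\pi_1,\gamma)\le3\sqrt p\,e^{-\Lambda/2}$.

*Proof.* By (A5), both measures have second moment at most $(p+1)/\alpha$. Hence $\sqrt\alpha\,W_2(\pi_1,\gamma)\le2\sqrt{p+1}\le3\sqrt p$, which settles the case $\Lambda=0$.

Without the cone term, the $(x,y)$-part of the objective is minimized by $\gamma$. The cone term is nonnegative, so the objective gap of $\gamma$ is at most $\frac12\mathbb E_\gamma\operatorname{dist}^2(\cdot,K)$. By (A5),
$$\alpha W_2^2(\pi_1,\gamma)\le\mathbb E_\gamma\operatorname{dist}^2(\cdot,K).$$
Under $\gamma$, the vector $\zeta=(x,\sqrt\alpha\,y)$ is standard Gaussian. If $|\zeta|\le8\sqrt p$, then $\theta(y+Y)\ge\theta Y/2\ge|x|$, so the distance is zero. In every case it is at most $|\zeta|/\sqrt\alpha$. Using $|\zeta|^2\le8e^{|\zeta|^2/8}$ and $\mathbb Ee^{|\zeta|^2/4}\le2^p$, we get
$$\alpha W_2^2(\pi_1,\gamma)\le\frac8\alpha\,e^{-8p}\,2^p\le4\kappa e^{-d}.$$
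This settles the case $\Lambda>0$. ∎

*Proof of Theorem 4.1.* Fix $n\le\kappa(1+\Lambda)/(8\bar h)$. Among the first $n$ steps, let the *final stretch* consist of those after the last step with $t>1$. If there is no such step, it consists of all $n$ steps. It may be empty. Call a step *long* if $h>\bar h$, and let $\Theta$ be the sum of $t$ over the long steps in the final stretch.

**Case 1: $\Theta<1/8$.** At the start of the final stretch, $|v^2-1|\ge1/2$. This holds by Lemma B.3 or by the initialization. Every step in the stretch has $t\le1/8$, and the sum of all its $t$'s is at most $1/8+\alpha\bar hn$. Lemma B.3 gives
$$|v_n^2-1|\ge\tfrac12e^{-2-16\alpha\bar hn}.$$
Now $|v_n-1|\ge\min\{1,|v_n^2-1|/3\}$ and $\operatorname{err}(\mu_n)\ge\frac{p'}4(v_n-1)^2$. Since $p'\ge d/4$ and $\alpha=2/\kappa$, the claimed bound follows.

**Case 2: $\Theta\ge1/8$.** Put $\lambda=1-\alpha\bar h$ and $g_i(S)=\min\{S,\lambda^iS\}$. Let $\Theta_i$ be the part of $\Theta$ accumulated by iterate $i$, and set
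$$S_i=\min\{Y,\,-Y+16Y\Theta_i\}.$$
We claim that $\Psi_i\ge g_i(S_i)$ at every iterate following the first long step of the stretch.

- Immediately after that step, Lemma B.2 gives $\Psi_i\ge S_i$, whatever the earlier state was.
- A step with $h\le\bar h$ leaves $S_i$ unchanged. It preserves the claim because $\lambda\le1-t\le1$ implies $(1-t)g_i(S)\ge g_{i+1}(S)$.
- A long step preserves the claim by Lemma B.2, because $g_i$ is nondecreasing and $1$-Lipschitz, with $g_i(Y)\le Y$ and $g_{i+1}\le g_i$.

Since $S_n=Y$, we obtain $\Psi_n\ge\lambda^nY$.

Under $\gamma$ we have $M=0$ and $a\le\sqrt p\le\ell$. Both moments are $1$-Lipschitz in $W_2$, so the $(x,y)$-factor of $\mu_n$ is at distance at least $\Psi_n/2$ from $\gamma$. Lemma B.4 now gives
$$\sqrt{\operatorname{err}(\mu_n)}\ge8\sqrt p\,\lambda^n-3\sqrt p\,e^{-\Lambda/2}.$$
By our restriction on $n$,
$$\lambda^n\ge e^{-4\bar hn/\kappa}\ge\tfrac12e^{-\Lambda/2}.$$
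Therefore $\operatorname{err}(\mu_n)\ge4p\lambda^{2n}\ge d\,e^{-8\bar hn/\kappa}$. ∎

### B.3 Proof of Theorem 4.3

A dilation of $\mathbb R^d$ preserves $\operatorname{err}$ and $\kappa$, and commutes with both schemes once the stepsizes are rescaled. We may therefore assume $L=1/2$, so that $\alpha=1/(2\kappa)$. Put
$$\mathcal E(\mu)=\alpha\int|z-z_*|^2d\mu.$$
By (A5), $\operatorname{err}\le2\mathcal E+2d$ and $\mathcal E\le2\operatorname{err}+2d$.

**Lemma B.5.** Let $n=2^k-1$ and $A=\rho^k-1$. In both settings, the stepsizes $\eta^{(k)}$ give
$$\mathcal E(\mu_n)-70A^3d\le\frac{\mathcal E(\mu_0)-70A^3d}{1+\alpha A}.$$

*Proof.* **Step 1: FB as perturbed gradient descent.** We realize the iterates as random vectors $Z_i\sim\mu_i$ satisfying
$$Z_{i+1}=Z_i-\eta_iG_i+e_i.$$
Here $G_i$ is the gradient at $Z_i$ of the convex $\frac12$-smooth function $f(Z)=\mathbb EV(Z)$ on a Hilbert space of random vectors. The error $e_i$ is orthogonal to $Z_i-z_*$, to $G_i$ and to all earlier errors, and $\|e_i\|^2\le2\eta_id$.

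In the full setting the space is $L^2$ and $G_i=\nabla V(Z_i)$. Proposition 3.4 and (A6) supply martingale increments $e_i$ with these properties.

In the Gaussian setting we use $0\le j_h(\sigma)^2-\sigma^2\le2h$ for $\sigma\ge0$. It shows that the backward step adds an independent centered Gaussian $e_i$ of the required size. The space consists of the affine functions of $Z_0,e_0,\dots,e_{n-1}$. Gaussian integration by parts gives
$$G_i=\mathbb E\nabla V(Z_i)+\mathbb E[\nabla^2V(Z_i)]\,(Z_i-\mathbb EZ_i),$$
which is the forward step in (2.1).

**Step 2: removing the perturbation.** We regard $G_i$ as a gradient computed at a shifted point, as in [DGN14]. Put
$$\delta_i=\sum_{j<i}e_j,\qquad\tilde Z_i=Z_i-\delta_i,\qquad f_i=f(Z_i),\qquad\tilde f_i=f_i-\langle G_i,\delta_i\rangle.$$
Then $\|\delta_i\|^2\le\delta^2:=2Ad$ and $\tilde Z_{i+1}=\tilde Z_i-\eta_iG_i$. Include an index $*$, with $Z_*=z_*$ and $G_*=\delta_*=0$. Convexity and $\frac12$-smoothness give
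$$f_i-f_j-\langle G_j,Z_i-Z_j\rangle\ge\|G_i-G_j\|^2.\tag{B.7}$$
It follows that
$$\tilde f_i-\tilde f_j-\langle G_j,\tilde Z_i-\tilde Z_j\rangle\ge\|G_i-G_j\|^2-\langle G_i-G_j,\delta_i\rangle\ge\tfrac12\|G_i-G_j\|^2-\tfrac12\delta^2.$$

We repair the defect $\delta^2/2$ with one extra coordinate. Let $u_i$ be gradient descent with the same stepsizes on $\beta u^2/2$, where $\beta=1/(2A)$ and $u_0=8A^{3/2}\delta$. Put $u_*=0$. The sequence $u_0,\dots,u_n$ decreases and stays above $u_0/2$, so $|u_i-u_j|\ge\beta u_0/2$ for distinct indices. This coordinate therefore satisfies the inequalities in (A7) with slack
$$\tfrac12\beta(1-\beta)(u_i-u_j)^2\ge\beta^3u_0^2/16=\delta^2/2.$$
By (A7), the triples
$$\big((\tilde Z_i,u_i),\ (G_i,\beta u_i),\ \tilde f_i+\beta u_i^2/2\big)$$
come from a convex $1$-smooth function on their finite-dimensional span. It has a minimizer at the index $*$, and the other triples form an exact gradient descent trajectory.

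Apply (A8). The extra coordinate contributes at most $A\beta u_0^2/2=16A^3\delta^2$ to its left side. Hence
$$\sum_{i<n}\eta_i(\tilde f_i-\tilde f_n)-\frac12\sum_{i<n}\eta_i(\eta_i-1)\|G_i\|^2\ge\frac A2\|G_n\|^2-16A^3\delta^2.$$
Since $|\tilde f_i-f_i|\le\frac12\|G_i\|^2+\frac12\delta^2$, we deduce
$$\sum_{i<n}\eta_i\big(f_i+\|G_i\|^2\big)-\frac12\sum_{i<n}\eta_i^2\|G_i\|^2\ge Af_n-(16A^3+A)\delta^2.\tag{B.8}$$

**Step 3: the distance.** Orthogonality of the errors and (B.7) with $i=*$ give
$$\|Z_n-z_*\|^2\le\|Z_0-z_*\|^2-2\sum_{i<n}\eta_i\big(f_i-f_*+\|G_i\|^2\big)+\sum_{i<n}\eta_i^2\|G_i\|^2+\delta^2.$$
By (B.8), the right side is at most $\|Z_0-z_*\|^2-2A(f_n-f_*)+70A^4d$. The lemma follows from $f_n-f_*\ge\frac\alpha2\|Z_n-z_*\|^2$. ∎

*Proof of Theorem 4.3.* Suppose $\mathcal E\le2E$, where $E\ge400d$. Choose the largest $k\ge1$ such that
$$A=\rho^k-1\le\min\big\{(E/(140d))^{1/3},\ 2\kappa\big\}.$$
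Such a $k$ exists, and $A$ is within a constant factor of this minimum. We have $70A^3d\le E/2$ and $\alpha A\le1$. By Lemma B.5, repeating $\eta^{(k)}$ a total of $\lceil2/(\alpha A)\rceil$ times gives $\mathcal E\le E$. Each repetition has at most $(A+1)^q$ steps, so this halving costs
$$O(\kappa A^{q-1})=O\big(\kappa^q+\kappa(d/E)^{(1-q)/3}\big).$$

Initially $\mathcal E\le4E_0$. Apply the halving with $E=2^i\varepsilon/4$, for $i$ decreasing from $\lceil\log_2(8E_0/\varepsilon)\rceil$ to $0$. The second terms of the costs form a geometric series, which gives the stated length. At the end, $\operatorname{err}\le\varepsilon/2+2d\le\varepsilon$. ∎

### B.4 Deferred proofs for Section 5

*Proof of Proposition 5.1.* The Brenier maps from $b$ form a closed convex cone in $L^2(b)$. Define $g(T)=\mathcal H(T_\#b)$ on this cone and $g=+\infty$ elsewhere. By (A1) and (A2), $g$ is proper, convex and closed. The function $f(T)=\int V\circ T\,db$ is $\alpha$-strongly convex and $L$-smooth. The scheme (5.1) is proximal gradient descent for $f+g$, whose minimizer is the Brenier map $T_*$ from $b$ to $\pi$.

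Restricting the problem to the span of $T_*$, the iterates and their gradients does not change the iterates. So (A9) applies, and strong convexity gives
$$\|T_n-T_*\|^2\le O(\kappa n^{-1/q})\,\|T_0-T_*\|^2.$$
A silver schedule of length $O(\kappa^q)$ therefore halves the squared distance. To conclude, use $W_2(\mu_n,\pi)\le\|T_n-T_*\|$, with equality at $n=0$.

For (5.2), use the same argument with
$$f(m,S)=\mathbb EV(m+S\zeta),\quad\zeta\sim N(0,I),\qquad g(m,S)=-\log\det S,$$
where $S$ is symmetric and $g=+\infty$ unless $S\succ0$. The gradient of $f$ in $S$ is $\frac12(HS+SH)$, and the proximal map of $hg$ applies $j_h$ to $S$. The Euclidean distance between parameters bounds $W_2$ from above, with equality when one of the two matrices is a multiple of $I$. ∎
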